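\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Log Sobolev inequalities descend to homogeneous spaces]{A short proof that logarithmic Sobolev inequalities descend to homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a connected Lie group $G$ with a left-invariant sub-Riemannian structure act transitively on a manifold $M$. A theorem of Gordina and Luo states that $M$ inherits a sub-Riemannian structure (possibly of varying rank), a heat kernel measure and a Dirichlet form, and that if the heat kernel measure on $G$ satisfies a logarithmic Sobolev inequality, then the one on $M$ does so with the same constant. We give a short proof of the whole theorem. A single integral formula for cutoff functions on $G$ transfers both the heat equation and the inequality by bounded convergence. The proof needs no Dirichlet form or weighted Sobolev space on $G$, and no reference measure or semigroup on $M$.
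\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gross proved the logarithmic Sobolev inequality for Gaussian measures in \cite{Gross75}. In \cite{Gross92} he studied it for elliptic heat kernel measures on Lie groups and their quotients. For hypoelliptic heat kernels, Ricci curvature bounds are unavailable and the inequality is harder to obtain; see \cite{Li} for the Heisenberg group and \cite{BB} for $\operatorname{SU}(2)$. It is therefore useful to be able to move it from one space to another.

Gordina and Luo \cite[Theorem 3.2]{GL} showed that the inequality passes, with no change of constant, from a connected sub-Riemannian Lie group $G$ to any of its homogeneous spaces $M$. This paper gives a simpler proof of their result, which is Theorem~\ref{thm.main} below. As in \cite{GL}, the group need not be unimodular and the isotropy group is an arbitrary closed subgroup.

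Let $\pi\colon G\to M$ be the quotient map. One wants to apply the inequality on $G$ to $f\circ\pi$, where $f\in C_c^\infty(M)$. The obstacle is that the hypothesis concerns only $C_c^\infty(G)$, while $f\circ\pi$ need not have compact support. In \cite{GL} the energy form on $G$ is closed using \cite{Var}, and its domain is identified with a weighted Sobolev space by a density theorem quoted from \cite{LP}. The form on $M$ is then constructed by comparison with the one on $G$. The heat equation is treated separately, through a reference measure on $M$, a semigroup on its $L^2$ space, and the generator of that semigroup.

We replace these steps by Lemma~\ref{lem.approx}. All left-invariant derivatives of $f\circ\pi$ are bounded, so an explicit cutoff approximates $f\circ\pi$ and these derivatives pointwise and boundedly. This approximation makes no reference to the heat kernel. It works for all times at once, and gives both the heat equation and the inequality. Closability on $M$ is checked directly. Besides the existence of the heat kernel on $G$, which is needed to state the theorem, we use only textbook facts.

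The ingredients have earlier sources. Pulling the inequality back along $\pi$ is the idea of \cite[Corollary 4.5]{Gross92} and \cite{GL}, and is an instance of the familiar stability of the inequality under Lipschitz maps \cite[Chapter 5]{BGL}. Pushforwards of hypoelliptic heat kernel measures were studied by Driver, Gross and Saloff-Coste \cite{DGS10}. Cutoffs with bounded invariant derivatives are a standard tool on Lie groups, used for instance by Driver and Gross \cite{DG}. Our contribution is to reduce the theorem to that tool. Among later works, \cite{BGS} transfers gradient bounds and reverse inequalities along submersions, relying on \cite{GL} for the structure on $M$. In \cite{GL25} the logarithmic Sobolev inequality is transferred along quasi-homeomorphisms, for which the compatibility of the form domains is part of the definition.

Section~\ref{sec.prelim} fixes the setting, and Section~\ref{sec.main} contains the complete proof. The last two sections are not needed for it. Section~\ref{sec.unique} shows that the heat equation characterizes the measures on $M$, and Section~\ref{sec.grushin} gives an example.

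\section{Preliminaries}\label{sec.prelim}

Functions are real-valued, and $\nu(f)$ stands for $\int f\,d\nu$. A sequence of functions \emph{converges boundedly} if it is uniformly bounded and converges pointwise.

\subsection{Sub-Riemannian structures}\label{sec.sr}

The rank of the horizontal distribution on a homogeneous space may vary, so we use the definition that allows this \cite[Section 3.1]{ABB}. Let $\cH$ be a Euclidean space with orthonormal basis $X_1,\dots,X_n$, and let $X\mapsto\dot X$ be a linear map from $\cH$ to the smooth vector fields on a manifold $M$. These data define a \emph{sub-Riemannian structure} if \emph{H\"ormander's condition} holds: the $\dot X_i$ and their iterated brackets span every tangent space.

The horizontal space $\cH^M_m$ is the image of the map $\sigma_m\colon X\mapsto\dot X(m)$. It carries the inner product for which $\sigma_m$ is isometric on $(\ker\sigma_m)^\perp$. The horizontal gradient $\nabla^Mf(m)$ is the vector representing $df$ on $\cH^M_m$. Then
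\begin{equation}\label{eq.grad}
\nabla^Mf=\sum_{i=1}^n(\dot X_if)\dot X_i,
\qquad
|\nabla^Mf|^2=\sum_{i=1}^n(\dot X_if)^2 .
\end{equation}
Indeed, $Y=\sum_i(\dot X_if)(m)X_i$ satisfies $\langle Y,X\rangle=df(\sigma_mX)$ for all $X\in\cH$. Hence $Y\perp\ker\sigma_m$, and $\sigma_mY$ represents $df$ and has length $|Y|$. The \emph{sub-Laplacian} is $\Delta^M=\sum_i\dot X_i^2$. It is hypoelliptic by \cite{Hor}.

\subsection{Dirichlet forms and entropy}\label{sec.df}

Let $\nu$ be a Borel probability measure on $M$. A densely defined nonnegative quadratic form $\cE$ on $L^2(\nu)$ is \emph{Markovian} if the following holds. For each $\varepsilon>0$ there is a nondecreasing $1$-Lipschitz function $\theta\colon\mathbb R\to[-\varepsilon,1+\varepsilon]$, equal to the identity on $[0,1]$, such that $f\mapsto\theta\circ f$ preserves the domain and does not increase $\cE$. A \emph{Dirichlet form} is a closed Markovian form. The closure of a closable Markovian form is a Dirichlet form \cite[Theorem 3.1.1]{FOT}.

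For $f\in L^2(\nu)$ we put, with $0\log0=0$,
\[
\Ent_\nu(f^2)=\nu(f^2\log f^2)-\nu(f^2)\log\nu(f^2).
\]

\subsection{Heat kernel measure on a Lie group}\label{sec.group}

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$ and right Haar measure $dg$. Let $\cH\subseteq\mathfrak g$ be a subspace that generates $\mathfrak g$ as a Lie algebra, equipped with an inner product. The left-invariant fields $\widetilde X$, $X\in\cH$, define a \emph{left-invariant sub-Riemannian structure}, with gradient $\nabla^G$ and sub-Laplacian $\Delta^G$.

We recall the definition of the heat kernel measure $\mu_t^G$ from \cite[Section 3]{DGS09}, with time normalized as in \cite{GL}. The operator $\Delta^G$ is essentially self-adjoint on $C_c^\infty(G)\subseteq L^2(G,dg)$, and $P_t=e^{t\Delta^G/2}$ is given by
\[
P_tF(g)=\int_GF(gh)\,d\mu_t^G(h),\qquad d\mu_t^G=p_t\,dg .
\]
Here $\mu_t^G$ is a probability measure and $p_t(g)$ is continuous on $(0,\infty)\times G$. For $F\in C_c^\infty(G)$, both sides of $P_tF=F+\frac12\int_0^tP_s\Delta^GF\,ds$ are continuous functions on $G$. Evaluating at the identity $e$ gives
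\begin{equation}\label{eq.heatG}
\mu_t^G(F)=F(e)+\frac12\int_0^t\mu_s^G(\Delta^GF)\,ds,
\qquad F\in C_c^\infty(G).
\end{equation}

\section{Logarithmic Sobolev inequalities on homogeneous spaces}\label{sec.main}

\subsection{Main result}

Let $G$ act smoothly and transitively on a manifold $M$. We write the action on the right; for a left action, set $mg=g^{-1}\cdot m$. Fix $o\in M$. The map $\pi(g)=og$ is a surjective submersion, and identifies $M$ with $H\backslash G$, where $H$ is the isotropy group of $o$. For $X\in\mathfrak g$ and $t>0$ define
\[
\dot X(m)=\frac{d}{ds}\Big|_{s=0}m\exp(sX),
\qquad
\mu_t^M=\pi_\sharp\mu_t^G .
\]
Thus $\mu_t^M(f)=\mu_t^G(f\circ\pi)$.

\begin{theorem}[Gordina and Luo]\label{thm.main}
Let $G$ be a connected Lie group with a left-invariant sub-Riemannian structure, acting smoothly and transitively on $M$.
\begin{enumerate}
\item The fields $\dot X$, $X\in\cH$, define a sub-Riemannian structure on $M$, possibly of varying rank. For $f\in C^\infty(M)$,
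\begin{equation}\label{eq.pull}
|\nabla^G(f\circ\pi)|=|\nabla^Mf|\circ\pi,
\qquad
\Delta^G(f\circ\pi)=(\Delta^Mf)\circ\pi .
\end{equation}
\item The probability measures $\mu_t^M$ solve the heat equation: for $f\in C_c^\infty(M)$,
\begin{equation}\label{eq.heatM}
\frac{d}{dt}\mu_t^M(f)=\frac12\mu_t^M(\Delta^Mf),
\qquad
\lim_{t\to0}\mu_t^M(f)=f(o).
\end{equation}
\item For each $t>0$, the form $\cE_M^0(f)=\mu_t^M(|\nabla^Mf|^2)$ on $C_c^\infty(M)$ is closable in $L^2(\mu_t^M)$. Its closure $(\cE_M,\cD(\cE_M))$ is a Dirichlet form.
\item Suppose that $t>0$ and $C<\infty$ are such that
\begin{equation}\label{eq.lsiG}
\Ent_{\mu_t^G}(F^2)\leqslant C\,\mu_t^G(|\nabla^GF|^2)
\qquad\text{for all }F\in C_c^\infty(G).
\end{equation}
Then, with the same constant,
\begin{equation}\label{eq.lsiM}
\Ent_{\mu_t^M}(f^2)\leqslant C\,\cE_M(f)
\qquad\text{for all }f\in\cD(\cE_M).
\end{equation}
\end{enumerate}
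\end{theorem}

We prove the four parts in order.

\subsection{The induced sub-Riemannian structure}

\begin{proof}[Proof of part \textup{(1)}]
Differentiating $\pi(g\exp(sX))=\pi(g)\exp(sX)$ gives
\begin{equation}\label{eq.related}
\widetilde X(f\circ\pi)=(\dot Xf)\circ\pi,
\qquad X\in\mathfrak g,\ f\in C^\infty(M).
\end{equation}
So $d\pi$ maps the $\widetilde X_i$ and their iterated brackets to the $\dot X_i$ and their iterated brackets. The former span $T_gG$ and $d\pi_g$ is onto, so the latter span $T_{\pi(g)}M$. The identities \eqref{eq.pull} follow from \eqref{eq.grad} and \eqref{eq.related}.
\end{proof}

\subsection{Functions lifted from a homogeneous space}

\begin{lemma}\label{lem.approx}
For $f\in C_c^\infty(M)$ there are $F_k\in C_c^\infty(G)$ such that $DF_k\to D(f\circ\pi)$ boundedly for every product $D$ of left-invariant vector fields, including the empty product.
\end{lemma}

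\begin{proof}
Take $\phi\in C_c^\infty(G)$ with $\int_G\phi\,dg=1$, and compact sets $K_k\subseteq\operatorname{int}K_{k+1}$ with union $G$. Put
\[
\chi_k(g)=\int_{K_k}\phi(hg)\,dh,
\qquad
F_k=\chi_k\cdot(f\circ\pi).
\]
The function $\chi_k$ is smooth and supported in the compact set $K_k^{-1}\supp\phi$. By right invariance of $dh$, it equals $1$ on a compact set $L$ as soon as $K_k\supseteq(\supp\phi)L^{-1}$. Hence $F_k=f\circ\pi$ near any given point for all large $k$, which gives pointwise convergence.

Since $D$ is left-invariant and $dh$ is right-invariant,
\[
|D\chi_k(g)|\leqslant\int_G|(D\phi)(hg)|\,dh=\|D\phi\|_{L^1(G,dg)} .
\]
Each $D(f\circ\pi)$ is also bounded, because by \eqref{eq.related} it is the lift of a function in $C_c^\infty(M)$. The Leibniz rule now bounds $DF_k$ uniformly in $k$.
\end{proof}

\subsection{The heat kernel measure}

\begin{proof}[Proof of part \textup{(2)}]
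Apply \eqref{eq.heatG} to the functions $F_k$ of Lemma~\ref{lem.approx}. Bounded convergence and \eqref{eq.pull} give
\[
\mu_t^M(f)=f(o)+\frac12\int_0^t\mu_s^M(\Delta^Mf)\,ds .
\]
Thus $\mu_t^M(f)$ is continuous in $t$ and tends to $f(o)$ as $t\to0$. The same applies to $\Delta^Mf\in C_c^\infty(M)$, so the integrand is continuous and we may differentiate.
\end{proof}

\subsection{The Dirichlet form}

\begin{proof}[Proof of part \textup{(3)}]
Let $f_k\in C_c^\infty(M)$ satisfy $f_k\to0$ and $\dot X_if_k\to w_i$ in $L^2(\mu_t^M)$. By \eqref{eq.grad}, closability amounts to showing that each $w_i$ is zero. (Constant sequences then show that $\cE_M^0$ is well defined on equivalence classes.) By \eqref{eq.related},
\[
f_k\circ\pi\to0,
\qquad
\widetilde X_i(f_k\circ\pi)\to w_i\circ\pi
\qquad\text{in }L^2(\mu_t^G).
\]
As $p_t$ is continuous, both limits hold in the sense of distributions on the open set $\{p_t>0\}$. Differentiation is continuous on distributions, so $w_i\circ\pi=0$ almost everywhere on that set. Therefore $w_i=0$ in $L^2(\mu_t^M)$.

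The domain $C_c^\infty(M)$ is dense in $L^2(\mu_t^M)$. If $\theta$ is smooth with $\theta(0)=0$ and $|\theta'|\leqslant1$, then $f\mapsto\theta\circ f$ preserves this domain and $|\nabla^M(\theta\circ f)|\leqslant|\nabla^Mf|$. So $\cE_M^0$ is Markovian, and its closure is a Dirichlet form.
\end{proof}

\subsection{The logarithmic Sobolev inequality}

\begin{proof}[Proof of part \textup{(4)}]
For $f\in C_c^\infty(M)$, apply \eqref{eq.lsiG} to the functions $F_k$ of Lemma~\ref{lem.approx}. The function $x\log x$ is continuous on $[0,\infty)$, so bounded convergence and \eqref{eq.pull} give
\[
\Ent_{\mu_t^M}(f^2)=\Ent_{\mu_t^G}\big((f\circ\pi)^2\big)
\leqslant C\,\mu_t^G\big(|\nabla^G(f\circ\pi)|^2\big)=C\,\cE_M(f).
\]
For $f\in\cD(\cE_M)$, choose $f_k\in C_c^\infty(M)$ converging to $f$ in the form norm and $\mu_t^M$-almost everywhere. Then $\mu_t^M(f_k^2)\to\mu_t^M(f^2)$ and $\cE_M(f_k)\to\cE_M(f)$. Since $x\log x$ is bounded below, Fatou's lemma yields
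\[
\Ent_{\mu_t^M}(f^2)\leqslant\liminf_{k\to\infty}\Ent_{\mu_t^M}(f_k^2)\leqslant C\,\cE_M(f).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm.main}.

\begin{remark}
The proofs of (3) and (4) apply unchanged to any probability measure on $G$ with a continuous density, in place of $\mu_t^G$.
\end{remark}

\begin{remark}
The identities \eqref{eq.pull} are (3.4) and (3.6) of \cite{GL}, so our sub-Laplacian and Dirichlet form are the ones used there. In \cite{GL} the metric on $\cH^M_m$ is described by declaring a linearly independent subfamily of the $\dot X_i(m)$ orthonormal. This agrees with Section~\ref{sec.sr} when the nonzero $\dot X_i(m)$ are independent. In general, \eqref{eq.pull} requires the quotient metric of Section~\ref{sec.sr}.
\end{remark}

\section{Characterization by the heat equation}\label{sec.unique}

Uniqueness for the heat equation is not part of \cite[Theorem 3.2]{GL}, but it is stated in \cite[Section 3.7]{GL}, following \cite[Theorem 6.15]{DGS10}. We add a proof based on the classical principle that a minimal solution of full mass is unique. It uses H\"ormander's theorem \cite{Hor} in the following form: if $a\in\mathbb R$ and $V$ is a distribution on $G$ such that $(a-\frac12\Delta^G)V$ is smooth, then $V$ is smooth.

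\begin{proposition}
In the setting of Theorem~\ref{thm.main}, let $(\lambda_t)_{t>0}$ be Borel probability measures on $M$ that satisfy \eqref{eq.heatM} for all $f\in C_c^\infty(M)$. Then $\lambda_t=\mu_t^M$ for all $t>0$.
\end{proposition}

\begin{proof}
Fix $a>0$ and $0\leqslant f\in C_c^\infty(M)$, and set
\[
r(m)=\int_0^\infty e^{-as}\int_Gf(mh)\,d\mu_s^G(h)\,ds\geqslant 0 .
\]
By dominated convergence, $r$ is continuous and vanishes at infinity. With $F_k$ as in Lemma~\ref{lem.approx}, the resolvents $V_k=\int_0^\infty e^{-as}P_sF_k\,ds$ satisfy $(a-\frac12\Delta^G)V_k=F_k$ and converge boundedly to $r\circ\pi$. Hence $(a-\frac12\Delta^G)(r\circ\pi)=f\circ\pi$ in the sense of distributions, and $r\circ\pi$ is smooth. As $\pi$ is a surjective submersion, $r$ is smooth and $ar-\frac12\Delta^Mr=f$.

Let $\Lambda=\int_0^\infty e^{-as}\lambda_s\,ds$. Integration by parts in $s$ and \eqref{eq.heatM} give
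\[
\psi(o)=\Lambda\big(a\psi-\tfrac12\Delta^M\psi\big),\qquad\psi\in C_c^\infty(M).
\]
Given $\varepsilon>0$, choose a smooth convex function $\theta$ that vanishes near $0$ and satisfies $0\leqslant\theta'\leqslant1$ and $\theta(x)\geqslant x-\varepsilon$. Then $\psi=\theta(r)$ has compact support. Convexity gives $\theta(r)\leqslant r\theta'(r)$, so
\[
a\psi-\tfrac12\Delta^M\psi
=a\big(\theta(r)-r\theta'(r)\big)+\theta'(r)f-\tfrac12\theta''(r)|\nabla^Mr|^2\leqslant f .
\]
Thus $r(o)-\varepsilon\leqslant\Lambda(f)$. Since $\varepsilon$ and $f$ are arbitrary, $\int_0^\infty e^{-as}\mu_s^M\,ds\leqslant\Lambda$. Both measures have mass $1/a$, so they are equal. For every $f\in C_c^\infty(M)$, the bounded continuous functions $s\mapsto\mu_s^M(f)$ and $s\mapsto\lambda_s(f)$ therefore have the same Laplace transform, and so coincide.
\end{proof}

\begin{remark}
In \cite[Section 3.7]{GL} the heat equation is tested on functions $f$ for which $f\circ\pi$ lies in the domain of $\Delta^G$ in $L^2(G,dg)$. The differential equation in \eqref{eq.heatM} holds for these as well. Indeed, $p_s\in L^2(G,dg)$ by symmetry and the Chapman--Kolmogorov equation, and one differentiates
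\[
\mu_t^M(f)=\langle P_{t-s}(f\circ\pi),p_s\rangle_{L^2(G,dg)},\qquad 0<s<t,
\]
in $t$. The initial condition refers to the value of $f$ at a point. It holds for all bounded continuous $f$, since vague convergence of probability measures to $\delta_o$ implies weak convergence.
\end{remark}

\section{The Grushin plane}\label{sec.grushin}

We illustrate the theorem with an example from \cite[Section 4.2]{GL}. The Heisenberg group is $\mathbb R^3$ with the product
\[
(x,y,z)(x',y',z')=\big(x+x',\,y+y',\,z+z'+\tfrac12(xy'-x'y)\big).
\]
Let $X_1=(1,0,0)$ and $X_2=(0,1,0)$ be an orthonormal basis of $\cH$. By \cite[Corollaire 1.2]{Li}, there is a constant $c$ such that \eqref{eq.lsiG} holds with $C=ct$ for all $t>0$.

The group acts transitively on $M=\mathbb R^2$ by
\[
(u,v)(x,y,z)=\big(u+x,\;v+z+uy+\tfrac12xy\big).
\]
The isotropy group of the origin is the noncompact line $\{(0,y,0)\}$. The induced fields are $\dot X_1=\partial_u$ and $\dot X_2=u\partial_v$, so the rank drops along $u=0$. For the heat kernel measure of $\partial_u^2+u^2\partial_v^2$ started at any point $o$, Theorem~\ref{thm.main} gives
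\[
\Ent_{\mu_t^M}(f^2)\leqslant ct\int_{\mathbb R^2}\big((\partial_uf)^2+u^2(\partial_vf)^2\big)\,d\mu_t^M,
\qquad f\in C_c^\infty(\mathbb R^2).
\]

\end{document}
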